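\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\LL{{\mathfrak{L}}}
\def\bL{{\mathbf{L}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Distance to the recursive assumptions]{The distance to the recursive assumptions of discrete time Pontryagin principles in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The infinite-horizon Pontryagin principle of Bachir and Blot rests on a recursive assumption which links the linearized dynamics at two successive dates. We ask how much a linearized system must be perturbed in order to satisfy this assumption, or its analogue with $k$ dates. For interior controls, and for separable infinite dimensional Hilbert spaces of states and controls, we give an exact formula, valid for every time-dependent system and every $k$. For a constant system $(A,B)$, let $\mu(\zeta)$ be the essential minimum modulus of $[A-\zeta I,B]$. As $k\to\infty$, the distance tends to $\max_{\zeta\in\C}\mu(\zeta)$ for constant perturbations, and to $\max_{\rho\geq0}\min_{|\zeta|=\rho}\mu(\zeta)$ for time-dependent ones. In both cases the error is $O(k^{-1/2})$, and this order cannot be improved in general. We deduce that, in this setting, the Pontryagin principle holds for an open dense set of constant linearizations, either in normal form or for a purely abnormal reason.
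\end{abstract}
\maketitle
\noindent M.S.C. 2020: 49K27, 93B05, 93C55, 47A53, 47A58.

\section{Introduction}
Let $X$ and $U$ be real Banach spaces. We consider the controlled system
\begin{equation}\label{eq11}
x_{t+1}=f_t(x_t,u_t),\quad t\in\N=\{0,1,\dots\},\qquad x_0=\sigma,
\end{equation}
where $X_t\subset X$ is open, $U_t\subset U$, and $f_t$ maps $X_t\times U_t$ into $X_{t+1}$. A sequence $(x_t,u_t)\in X_t\times U_t$ which solves (\ref{eq11}) is an admissible process. Given rewards $\phi_t:X_t\times U_t\to\R$, we call an admissible process $(\hat x_t,\hat u_t)_t$ optimal when it has one of the following properties.
\vskip1mm\noindent
$({\bf P}_1)$: $\sum_t\phi_t(\hat x_t,\hat u_t)$ converges, and no admissible process gives a convergent series with a larger sum.
\vskip1mm\noindent
$({\bf P}_2)$: $\limsup_h\sum_{t=0}^h(\phi_t(\hat x_t,\hat u_t)-\phi_t(x_t,u_t))\geq0$ for each admissible process.
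\vskip1mm\noindent
$({\bf P}_3)$: the same inequality holds with $\liminf$.
\vskip1mm
Let $A_t$ and $B_t$ be the partial differentials of $f_t$ at $(\hat x_t,\hat u_t)$ with respect to the state and to the control. In infinite dimension, nonzero multipliers are usually obtained from conditions of finite codimension \cite{BB1,LLZ}. In \cite{BB2}, Bachir and Blot replace them by \emph{recursive assumptions}. When each $\hat u_t$ is interior to $U_t$, these assumptions, (H4) and (H5) in \cite{BB2}, read
\begin{equation}\label{eq12}
A_tB_{t-1}(U)+B_t(U)=X\qquad\text{for all } t\geq1 .
\end{equation}

If $\dim X\leq2\dim U<\infty$, then (\ref{eq12}) is a generic rank condition, and an arbitrarily small change of the $(A_t,B_t)$ makes it true. This is no longer so in infinite dimension. For a Hilbert space $U$, take $X=\ell^2(\N,U)$ and the delay line $Ax+Bu=(u,x_0,x_1,\dots)$. Here $[A,B]$ is unitary. After a perturbation of norm less than $1$, every $[A_t,B_t]$ is still bijective, so it cannot map $V\times U$ onto $X$ when $V\neq X$. Thus (\ref{eq12}) still fails, and using more than two dates does not help. This leads to our question.
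\begin{quote}
\emph{How far is a given linearized system from the recursive assumption, and what is gained by using $k$ dates instead of two?}
\end{quote}
We answer it for interior controls, when $X$ and $U$ are separable infinite dimensional Hilbert spaces. We do not treat general Banach spaces or active control constraints.
\vskip1mm
The assumption with $k$ dates is exact controllability in $k$ steps. For matrices, the problem which has been studied is the opposite one. Eising \cite{Ei} showed that the distance to \emph{un}controllability is the minimum over $\zeta\in\C$ of the least singular value of $[A-\zeta I,B]$; see \cite{NP} for a recent survey. A constant pair of Hilbert space operators is exactly controllable if and only if $[A-\zeta I,B]$ is onto for every $\zeta$, see \cite{Ta} and the related work \cite{GRS}. For a single operator, which is the case $k=1$, distances of our kind are expressed by the essential minimum modulus, see Bouldin \cite{Bo}. Density questions for exactly controllable constant pairs go back, as far as we know, to Rodman \cite{Ro}. We have not been able to consult that paper, and we claim no novelty for the qualitative Lemma \ref{lem43}. We know of no earlier distance formula for $k\geq2$, and of no earlier form of the spectral limits or of their rate.

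Several tools are borrowed. Perturbing along mutually orthogonal approximate null vectors is standard in operator approximation \cite{He}. The idea that convexity makes a bound by scalings exact comes from robust control \cite{MT,BFT}, and the convexity which we need is that of the joint essential numerical range \cite{LP}. The test vectors of Lemma \ref{lem45} are modelled on the coherent states of the sphere \cite{Be}.
\vskip1mm
The proofs follow this plan.\\
\underline{First step}: we express the recursive assumption through the differentials of the constraints of finite-horizon problems. We show that the distance is zero unless one of these operators has negative index.\\
\underline{Second step}: a separation argument produces sequences of approximate trajectories with the least possible errors. One perturbation absorbs all these errors, and this removes every negative index.\\
\underline{Third step}: for a constant system, we estimate these errors by averaging approximate null vectors of $[A-\zeta I,B]$ over the Riemann sphere.
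\vskip1mm
Section 2 contains the assumptions and the theorems. Section 3 collects results on operators and weakly null sequences. Section 4 studies the finite-horizon operators, and Section 5 completes the proofs.

\section{The main results}
We use the following hypotheses. The first one is in force throughout the paper.
\vskip2mm\noindent
{\bf (H1)}: $X$ and $U$ are separable infinite dimensional real Hilbert spaces.
\vskip2mm\noindent
{\bf (H2)}: For all $t$, $\hat u_t$ is interior to $U_t$, $\phi_t$ is Fr\'echet differentiable at $(\hat x_t,\hat u_t)$, and $f_t$ is of class $C^1$ near $(\hat x_t,\hat u_t)$.
\vskip2mm
Products carry their Hilbert norm. We put $Z:=X\times U$ and $E(x,u):=x$. A \emph{system} is a sequence $\bL=(L_t)_{t\in\N}$ in the space $\LL(Z,X)$ of bounded operators, with $L_t(x,u)=A_tx+B_tu$. The sequence need not be bounded. Its reachable subspaces are
$$V_{s,s}:=\{0\},\qquad V_{s,t+1}:=L_t(V_{s,t}\times U)\quad(t\geq s).$$
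For $k\geq1$, the recursive assumption with $k$ dates is
\vskip2mm\noindent
$({\bf R}_k)$: $V_{t-k,t}=X$ for all $t\geq k$.
\vskip2mm\noindent
Thus $({\rm R}_2)$ is (\ref{eq12}), and $({\rm R}_k)$ implies $({\rm R}_{k+1})$. We want to compute
$$d_k(\bL):=\inf\Big\{\sup_{t}\|L'_t-L_t\| \;:\; \bL'\text{ satisfies }({\rm R}_k)\Big\}\in[0,+\infty].$$

Let $T$ be a bounded operator between separable Hilbert spaces, with infinite dimensional domain. Its \emph{essential minimum modulus} is
$$m(T):=\inf\big\{\liminf_\nu\|Tv^\nu\| \;:\; \|v^\nu\|=1,\ v^\nu\to0\text{ weakly}\big\}.$$
It is the least point of the essential spectrum of $(T^*T)^{1/2}$. When $m(T)>0$, the index $\ind T=\dim\ker T-{\rm codim}\Ima T$ is defined in $\mathbb Z\cup\{-\infty\}$. We call $T$ \emph{deficient} when $m(T)>0$ and $\ind T<0$, and we set
$$\delta(T):=m(T)\ \text{ if $T$ is deficient},\qquad\delta(T):=0\ \text{ otherwise}.$$

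For $s<t$ and positive numbers $\gamma=(\gamma_j)_{s\leq j<t}$, define $F^\gamma_{s,t}:Z^{t-s}\to X^{t-s}$ by
\begin{equation}\label{eq21}
(F^\gamma_{s,t}z)_j:=L_jz_j-\gamma_jEz_{j+1}\quad(s\leq j<t),\qquad\text{where }z_t:=0.
\end{equation}
Let $G^\gamma_{s,t}$ be its restriction to $\{z:Ez_s=0\}$. We omit $\gamma$ when every $\gamma_j$ is $1$. The operator $G_{0,h+1}$ is the differential $Dg^h$ studied in Section 4 of \cite{BB2}. For a given $k$, the \emph{test operators} of $\bL$ are
$$G_{t-k,t}\quad\text{and}\quad F_{s,t}\qquad(t\geq k,\ \ t-k<s<t).$$

\begin{theorem}\label{th21}
Under (H1), for every system $\bL$ and every $k\geq1$,
$$d_k(\bL)=\sup_T\,\sup_\gamma\,\delta(T^\gamma),$$
where $T$ runs over the test operators. In particular, the distance to (\ref{eq12}) is
$$d_2(\bL)=\sup_{t\geq1}\,\max\left\{\delta\big([A_t,B_t]\big),\ \sup_{\gamma>0}\,\delta\begin{pmatrix}B_{t-1}&-\gamma I&0\\0&A_t&B_t\end{pmatrix}\right\}.$$
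\end{theorem}

Each $L_t$ enters up to $k$ of the conditions in $({\rm R}_k)$. The formula shows that this overlap costs nothing.

We identify $L=[A,B]\in\LL(Z,X)$ with a constant system. Such systems arise from time-invariant linear dynamics, and from steady states of autonomous dynamics. Let $d^c_k(L)$ be the distance from $L$ to the \emph{constant} systems which satisfy $({\rm R}_k)$. On the complexified spaces we put
$$\mu(\zeta):=m(L-\zeta E)=m([A-\zeta I,B]),\qquad\zeta\in\C.$$
This function is continuous. It vanishes for $|\zeta|>\|A\|$, because the kernel is then infinite dimensional. So we can define
$$M(L):=\max_{\zeta\in\C}\mu(\zeta),\qquad M_*(L):=\max_{\rho\geq0}\,\min_{|\zeta|=\rho}\mu(\zeta).$$

\begin{theorem}\label{th22}
Under (H1), for every $L\in\LL(Z,X)$ and every $k\geq1$,
\begin{align}
M(L)&\leq d^c_k(L)\leq M(L)+\frac{7\|L\|}{\sqrt k},\label{eq22}\\
M_*(L)&\leq d_k(L)\leq M_*(L)+\frac{7\|L\|}{\sqrt k}.\label{eq23}
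\end{align}
Moreover the following assertions hold.
\begin{enumerate}
\item[(a)] There exists $L$ such that $\|L\|=1$, $M(L)=M_*(L)=0$, and $d_k^c(L)\geq d_k(L)\geq 1/(2\sqrt k)$ for all $k$.
\item[(b)] There exists $L$ such that $\|L\|=1$, $M(L)=1/2$ and $M_*(L)=0$.
\end{enumerate}
\end{theorem}

By (a), the order $k^{-1/2}$ is optimal. By (b), arbitrarily small time-dependent perturbations can succeed where small constant ones fail.

Let $\mathcal R$ be the set of the $L\in\LL(Z,X)$ which satisfy $({\rm R}_k)$ for some $k$, that is, the set of exactly controllable pairs. From (\ref{eq22}) we obtain a counterpart of Eising's formula:
\begin{equation}\label{eq24}
\dist(L,\mathcal R)=\max_{\zeta\in\C}\,m([A-\zeta I,B]).
\end{equation}
Hence $L$ lies in the closure of $\mathcal R$ if and only if no $[A-\zeta I,B]$ has both a finite dimensional kernel and a closed range.

We return to the control problem. Under (H2), a \emph{multiplier} is a family $\lambda_0\geq0$, $p_t\in X^*$ $(t\geq1)$, such that $(\lambda_0,p_1,p_2)\neq0$ and
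\begin{align}
p_t&=p_{t+1}\circ A_t+\lambda_0D_1\phi_t(\hat x_t,\hat u_t)\qquad(t\geq1),\label{eq25}\\
0&=p_{t+1}\circ B_t+\lambda_0D_2\phi_t(\hat x_t,\hat u_t)\qquad(t\geq0).\label{eq26}
\end{align}
These are the conclusions of Theorem 2.1 of \cite{BB2} for interior controls. Let $\mathcal A$ be the set of the $L$ such that $L-\zeta E$ is deficient for some $\zeta\in\C$.

\begin{theorem}\label{th23}
Under (H1), $\mathcal R$ and $\mathcal A$ are disjoint open subsets of $\LL(Z,X)$, and their union is dense. Consider an admissible process which satisfies (H2), with $Df_t(\hat x_t,\hat u_t)=L$ for all $t$.
\begin{enumerate}
\item[(a)] If $L\in\mathcal R$ and the process is optimal, then it has a multiplier. This multiplier is unique up to a positive factor, and $\lambda_0>0$.
\item[(b)] If $L\in\mathcal A$, then the process has a multiplier with $\lambda_0=0$, whether it is optimal or not.
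\end{enumerate}
\end{theorem}

Assertions (a) and (b) follow from standard arguments; the point of the theorem is the density. It shows that the Pontryagin principle is true for an open dense set of constant linearizations. It also gives a meaning to (\ref{eq24}): this number is the radius of the largest open ball around $L$ in which $\mathcal A$, where the principle gives no information, is dense.

\section{Functional analytic results}
All Hilbert spaces are separable. An operator $T$ is \emph{bounded below} when $\|Tv\|\geq c\|v\|$ for some $c>0$ and all $v$. The following facts are classical; see \cite{Bo} and \cite[Chapter IV, \S5]{Ka}.

\begin{proposition}\label{prop31}
Let $H$, $H'$ be Hilbert spaces with $\dim H=\infty$, and let $T,T'\in\LL(H,H')$.
\begin{enumerate}
\item[(i)] $m(T)>0$ if and only if $\ker T$ is finite dimensional and $\Ima T$ is closed.
\item[(ii)] $|m(T)-m(T')|\leq\|T-T'\|$, and the index is locally constant on $\{m>0\}$.
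\item[(iii)] Finite rank perturbations and complexification preserve $m$ and the index.
\item[(iv)] Some weakly null sequence of unit vectors satisfies $\|Tv^\nu\|\to m(T)$. Every weakly null sequence satisfies $m(T)\|v^\nu\|\leq\|Tv^\nu\|+o(1)$.
\end{enumerate}
\end{proposition}

Applying (ii) along the segment from $T$ to $T'$, we obtain
\begin{equation}\label{eq31}
\|T'-T\|<m(T)\ \Longrightarrow\ m(T')>0\text{ and }\ind T'=\ind T.
\end{equation}
A deficient operator is not onto. Therefore
\begin{equation}\label{eq32}
T'\text{ onto}\ \Longrightarrow\ \delta(T)\leq\|T'-T\|.
\end{equation}

For an $n$-tuple $z=(z_j)$ of vectors, $\Gr(z):=(\langle z_i,z_j\rangle)_{i,j}$ is its Gram matrix. Symmetric matrices are ordered as quadratic forms. A real positive definite matrix $W$ defines an equivalent Hilbert norm on $n$-tuples by $\|z\|_W^2:=\tr(W\Gr(z))$. If $T$ maps a closed subspace of $Z^n$ into $X^n$, we write $m_W(T)$ for its essential minimum modulus when both spaces carry this norm.

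\begin{proposition}\label{prop32}
Let $H$ be a closed infinite dimensional subspace of $Z^n$, let $T\in\LL(H,X^n)$ and $\eps>0$. Let $\mathcal S$ be either the space of real symmetric $n\times n$ matrices or the space of real diagonal ones. Let $\pi$ be the identity in the first case, and the passage to the diagonal part in the second. Assume that $m_W(T)\leq\eps$ for every positive definite $W\in\mathcal S$. Then there is a weakly null sequence of unit vectors $z^\nu\in H$ such that
$$\Gr(z^\nu)\to P,\qquad\Gr(Tz^\nu)\to Q,\qquad\pi(Q)\leq\eps^2\pi(P).$$
\end{proposition}
\begin{proof}
Put $q(z):=\pi(\Gr(Tz)-\eps^2\Gr(z))$. Let $\Omega\subset\mathcal S$ be the set of the limits of $q$ along weakly null sequences of unit vectors. It is nonempty and bounded. It is closed by a diagonal argument, since the weak topology of the unit ball is metrizable.

It is also convex. Indeed, let $(z^\nu)$ and $(w^\nu)$ give two of its points. After replacing $(w^\nu)$ by a subsequence, all the products $\langle z_i^\nu,w_j^\nu\rangle$ and $\langle(Tz^\nu)_i,(Tw^\nu)_j\rangle$ tend to $0$. For $\theta\in[0,1]$, the vectors $\sqrt\theta\,z^\nu+\sqrt{1-\theta}\,w^\nu$, once normalized, give the corresponding convex combination.

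Suppose that $\Omega$ does not meet the closed cone $\{C\in\mathcal S:C\leq0\}$. By separation there are $W\in\mathcal S$ and $c>0$ such that $\tr(WC)\leq0$ on this cone and $\tr(WC)\geq c$ on $\Omega$. The first inequality gives $W\geq0$. Adding a small multiple of the identity and decreasing $c$, we can take $W$ positive definite. By Proposition \ref{prop31}(iv), there is a weakly null sequence of unit vectors with $\|Tz^\nu\|_W/\|z^\nu\|_W\to m_W(T)\leq\eps$. Along a subsequence, $q(z^\nu)$ tends to some $C\in\Omega$, and
$$\tr(WC)=\lim\big(\|Tz^\nu\|_W^2-\eps^2\|z^\nu\|_W^2\big)\leq0.$$
This is a contradiction. So $\Omega$ contains a matrix $C\leq0$. It remains to take a sequence which gives $C$, and a subsequence along which both Gram matrices converge.
\end{proof}

The next two proofs use the following \emph{orthogonalization}. Consider finitely many weakly null sequences, whose terms are tuples of vectors of a fixed length. We can pass to a subsequence in each of them, and change the terms by amounts which tend to $0$ in norm, so that vectors of the same space which belong to different tuples are orthogonal. To do so, visit the sequences cyclically. At the $i$-th visit, the vectors already selected span finite dimensional subspaces. Select a later term whose projections on these subspaces have norm at most $2^{-i}$, and subtract these projections.

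\begin{proposition}\label{prop33}
Let $\eps>0$. Consider finitely many weakly null sequences $(a^\nu,b^\nu)_\nu$ in $Z^n\times X^n$. Assume that for each of them $\Gr(a^\nu)$ and $\Gr(b^\nu)$ converge, and that the respective limits satisfy $Q\leq\eps^2P$. Then there is $\Delta\in\LL(Z,X)$ with $\|\Delta\|\leq\eps$ such that each sequence has a subsequence along which $\Delta a_j^\nu-b_j^\nu\to0$ for all $j$.
\end{proposition}
\begin{proof}
We orthogonalize; this affects neither the hypothesis nor the conclusion. Regard a tuple $a$ as the linear map $c\mapsto\sum_jc_ja_j$ on $\R^n$. Fix one of the sequences, with $P=\lim\Gr(a^\nu)$. On $\ker P$, both $a^\nu$ and $b^\nu$ tend to $0$. On $(\ker P)^\perp$, the map $a^\nu$ is injective for large $\nu$, and the operator
$$a^\nu c\longmapsto b^\nu c,\qquad c\in(\ker P)^\perp,$$
has norm at most $\eps+o(1)$. Multiply it by a factor which tends to $1$, so that its norm is at most $\eps$. The operators obtained in this way, for all the sequences and all large $\nu$, have mutually orthogonal domains and mutually orthogonal ranges. Let $\Delta$ be their direct sum, extended by $0$ on the orthogonal complement of the domains.
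\end{proof}

\begin{proposition}\label{prop34}
Let $H$, $H'$ be real or complex Hilbert spaces with $\dim H=\infty$, let $T\in\LL(H,H')$ and $\eta>0$. Consider finitely many weakly null sequences in $H$. There is $\Delta\in\LL(H,H')$ with $\|\Delta\|\leq\eta$, which tends to $0$ in norm along a subsequence of each of them, and which has the following properties.
\begin{enumerate}
\item[(i)] If $m(T)=0$, then $T+\Delta$ is onto and is not injective.
\item[(ii)] If $m(T)>0$, then $\Delta$ has finite rank, and $T+\Delta$ is onto or bounded below.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf (i)} Take a weakly null sequence of unit vectors with $Tv^\nu\to0$, and orthogonalize it together with the given sequences. After normalizing and thinning it, $(v^\nu)_{\nu\geq0}$ is orthonormal and $\sum_\nu\|Tv^\nu\|^2\leq\eta^2/4$. Put $e_0:=0$, and let $(e_\nu)_{\nu\geq1}$ be an orthonormal basis of $H'$, completed by zeros if $\dim H'<\infty$. Define $\Delta v^\nu:=-Tv^\nu+\frac\eta2e_\nu$, and $\Delta:=0$ on the orthogonal complement of the $v^\nu$. Then $\|\Delta\|\leq\eta$, and $\Delta$ vanishes on the other orthogonalized sequences. Since $(T+\Delta)v^\nu=\frac\eta2e_\nu$, the operator $T+\Delta$ is onto and vanishes at $v^0$.

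{\bf (ii)} Let $J:\ker T\to(\Ima T)^\perp$ be an isometry or the adjoint of an isometry, according to the dimensions. Put $\Delta:=\eta J$ on $\ker T$ and $\Delta:=0$ on $(\ker T)^\perp$. Then $T+\Delta$ is bounded below in the first case and onto in the second. Since $\Delta$ has finite rank, it tends to $0$ along every weakly null sequence.
\end{proof}

\section{Reduction to the finite horizon}
We first eliminate the intermediate states from the operators (\ref{eq21}).

\begin{lemma}\label{lem41}
Let $s<t$. Take either $T=G_{s,t}$ and $Y_s=\{0\}$, or $T=F_{s,t}$ and $Y_s=X$. Put $Y_{j+1}:=L_j(Y_j\times U)$. Let $K:Y_s\times U^{t-s}\to X$ send $(x_s,u_s,\dots,u_{t-1})$ to the final state $x_t$ of the recursion $x_{j+1}=L_j(x_j,u_j)$.
\begin{enumerate}
\item[(i)] $T$ is onto if and only if $Y_t=X$.
\item[(ii)] $T$ is deficient if and only if $K$ is deficient.
\item[(iii)] If $L_j$ is bounded below on $Y_j\times U$ for $s\leq j<t$, then $T$ is bounded below.
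\end{enumerate}
\end{lemma}
\begin{proof}
Write $z_j=(x_j,u_j)$, $r:=((Tz)_j)_{s\leq j\leq t-2}$ and $v:=(x_s,u_s,\dots,u_{t-1})$. The states are recovered by $x_{j+1}=L_j(x_j,u_j)-r_j$, so $z\mapsto(r,v)$ is an isomorphism. In these coordinates $T(r,v)=(r,Cr+Kv)$ for a bounded operator $C$. Hence $T$ equals $I\oplus K$ up to isomorphisms on both sides. Now $\Ima K=Y_t$. Under the hypothesis of (iii), $\|(x_j,u_j)\|\leq{\rm const}\cdot\|x_{j+1}\|$ along the recursion, so $K$ is bounded below. The three assertions follow.
\end{proof}

The numbers $\gamma_j$ amount to a change of norm. Let $\rho_j>0$ and $\gamma_j=\rho_j/\rho_{j+1}$, and let $D$ multiply the $j$-th component of a tuple by $\rho_j$. For $T=F_{s,t}$ or $T=G_{s,t}$ we then have
\begin{equation}\label{eq41}
T^\gamma=DTD^{-1},\qquad m(T^\gamma)=m_W(T)\quad\text{with }W={\rm diag}(\rho_j^2).
\end{equation}
In particular, $T^\gamma$ is onto, or deficient, exactly when $T$ is.

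\begin{lemma}\label{lem42}
If no test operator of $\bL$ is deficient, then $d_k(\bL)=0$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. We run through the pairs $(j,s)$ with $\max\{0,j-k+1\}\leq s\leq j$, in lexicographic order. At step $(j,s)$ we change $L_j$ by at most $\eta/k$ so that, for the modified system,
\begin{equation}\label{eq42}
\text{the restriction of $L_j$ to $V_{s,j}\times U$ is onto $X$ or is bounded below.}
\end{equation}
We also require that the earlier instances of (\ref{eq42}) remain true, and that no test operator becomes deficient.

Consider step $(j,s)$. The subspace $V_{s,j}$ depends only on the $L_i$ with $i<j$. It is closed: either $s=j$, or (\ref{eq42}) holds for $(j-1,s)$. Let $\Pi$ be the orthogonal projection onto $H:=V_{s,j}\times U$. Only finitely many test operators involve $L_j$. For each of them such that $m(T)=0$, choose a weakly null sequence of unit vectors with $Tz^\nu\to0$. Apply Proposition \ref{prop34} to $L_j|_H$ and to the sequences $(\Pi z_j^\nu)_\nu$, and replace $L_j$ by $L_j+\Delta\Pi$. Then (\ref{eq42}) holds, and these test operators still have $m=0$. The other test operators which involve $L_j$ have $m>0$ and a nonnegative index. By (\ref{eq31}), this remains so if $\Delta$ is small enough. Surjectivity and boundedness below are open properties, so a small $\Delta$ also preserves the earlier instances of (\ref{eq42}) at date $j$. The instances at earlier dates do not involve $L_j$. This completes the step.

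Each $L_j$ is changed at most $k$ times, and each test operator finitely many times. The final system is therefore within $\eta$ of $\bL$, satisfies every instance of (\ref{eq42}), and has no deficient test operator.

Suppose that for this system $V_{s,t}\neq X$, where $t\geq k$ and $s=t-k$. If $V_{s,i}=X$ for some $i$ with $s<i<t$, take the largest such $i$ and put $T:=F_{i,t}$. Otherwise put $i:=s$ and $T:=G_{s,t}$. In both cases $T$ is a test operator, and the subspaces of Lemma \ref{lem41} are $Y_j=V_{s,j}$. For $i\leq j<t$ we have $V_{s,j+1}\neq X$, so (\ref{eq42}) shows that $L_j$ is bounded below on $Y_j\times U$. By Lemma \ref{lem41}, $T$ is bounded below and is not onto. So it is deficient, a contradiction. Hence the final system satisfies $({\rm R}_k)$.
\end{proof}

In the rest of this section the system is a constant $L=[A,B]$. We write $G_k:=G_{0,k}$ and $K_j:=[B,AB,\dots,A^{j-1}B]:U^j\to X$. Then $({\rm R}_k)$ means that $K_k$ is onto.

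\begin{lemma}\label{lem43}
If $G_k$ is not deficient, then $d^c_k(L)=0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem41}, $K_k$ is not deficient. Assume that $K_j$ is bounded below for some $j<k$; for $j=0$ this is an empty condition, and $\Ima K_0=\{0\}$. Let $\Pi$ be the orthogonal projection onto $H':=(\Ima K_j)^\perp$. Proposition \ref{prop34} gives an arbitrarily small $\Gamma\in\LL(U,H')$ such that either $\Pi A^jB+\Gamma$ is onto $H'$, or it is bounded below and $\Gamma$ has finite rank.

If $j=0$, replace $B$ by $B+\Gamma$. If $j\geq1$, let $\Lambda\in\LL(X,U)$ be the last component of a left inverse of $K_j$, and replace $A$ by $A+\Gamma\Lambda$. We have $\Lambda A^iB=0$ for $i<j-1$ and $\Lambda A^{j-1}B=I$. So in both cases $K_j$ is unchanged, and $A^jB$ becomes $A^jB+\Gamma$.

In the first alternative the new $K_{j+1}$ is onto, and $({\rm R}_k)$ holds. In the second, the new $K_{j+1}$ is bounded below. Moreover $K_k$ has changed by an operator of finite rank, so it is still not deficient, and we can continue with $j+1$. If we reach $j=k$, then $K_k$ is bounded below and not deficient, hence onto.
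\end{proof}

For constant perturbations, all positive definite weights take the place of the diagonal ones.

\begin{proposition}\label{prop44}
If $G_k$ is deficient, then $d_k^c(L)=\sup_Wm_W(G_k)$, where $W$ runs over the real positive definite $k\times k$ matrices.
\end{proposition}
\begin{proof}
For $\Delta\in\LL(Z,X)$, let $G'_k$ be the operator associated with $L+\Delta$, so that $(G'_k-G_k)z=(\Delta z_j)_j$. Since $\Gr((\Delta z_j)_j)\leq\|\Delta\|^2\Gr(z)$, this difference has norm at most $\|\Delta\|$ for every weight $W$. If $L+\Delta$ satisfies $({\rm R}_k)$, then $G'_k$ is onto, and (\ref{eq32}) gives $m_W(G_k)\leq\|\Delta\|$.

Conversely, let $\eps>\sup_Wm_W(G_k)$. Take the sequence $(z^\nu)$ given by Proposition \ref{prop32} for the symmetric matrices, and apply Proposition \ref{prop33} to $(z^\nu,-G_kz^\nu)$. We obtain $\Delta$ with $\|\Delta\|\leq\eps$ and $G'_kz^\nu\to0$ along a subsequence. Thus $m(G'_k)=0$. By Lemma \ref{lem43}, $d^c_k(L+\Delta)=0$, and so $d^c_k(L)\leq\eps$.
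\end{proof}

The next estimate connects the finite-horizon operators with the function $\mu$.

\begin{lemma}\label{lem45}
Assume that $\|L\|=1$, and let $W$ be a real positive definite $k\times k$ matrix. Then
$$m_W(G_k)\leq M(L)+3\sqrt{\frac5{k+1}}.$$
If $W$ is diagonal, the same inequality holds with $M_*(L)$ in place of $M(L)$.
\end{lemma}
\begin{proof}
We work in the complexified spaces. Write $m_W:=m_W(G_k)$ and $n:=k-1$. For $c\in\C^k$, put $|c|_W^2:=\sum_{i,j}W_{ij}c_i\overline{c_j}$, so that $\|(c_jv)_j\|_W=|c|_W\|v\|$ for every vector $v$. Testing on the tuples $((0,u),0,\dots,0)$ and on the vectors $(0,u)$, we see that $m_W\leq1$ and $\mu\leq1$.
\vskip1mm\noindent
\underline{An inequality at one point.} Fix $\zeta\in\C$ and put $\tau:=(1+|\zeta|^2)^{-1}$. Define
$$c_j:=\binom nj\bar\zeta^{\,n-j}\tau^{n/2}\quad(0\leq j\leq n),\qquad c_{-1}:=c_k:=0,$$
$$w_j:=\zeta c_{j-1}-c_j\quad(0\leq j\leq k),$$
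$$a_j:=\Big(1-\frac jk\Big)w_j,\qquad b_j:=\frac{j+1}k\,w_{j+1}\quad(0\leq j\leq n),\qquad a_k:=0.$$
We denote by $a$, $b$, $c$ the vectors of $\C^k$ with components indexed by $0\leq j\leq n$. For $v=(x,u)$, put $e:=(L-\zeta E)v$ and $z_j:=c_jv+a_j(x,0)$. Since $a_0=-c_0$, we have $Ez_0=0$. Since $w_{j+1}-a_{j+1}=b_j$, we have
$$(G_kz)_j=c_j(e+\zeta x)+a_jAx-(c_{j+1}+a_{j+1})x=c_je+a_jAx+b_jx.$$
If $\|v\|=1$, it follows that
$$\|z\|_W\geq|c|_W-|a|_W\|x\|,\qquad\|G_kz\|_W\leq|c|_W\|e\|+(|a|_W+|b|_W)\|x\|.$$
Let $v$ run through a weakly null sequence of unit vectors with $\|e\|\to\mu(\zeta)$. The corresponding $z$ are weakly null. From $\|x\|\leq1$ and $|\zeta|\,\|x\|=\|Lv-e\|\leq2+o(1)$ we get $\limsup\|x\|^2\leq5\tau$. Proposition \ref{prop31}(iv) and $m_W\leq1$ now give
\begin{equation}\label{eq43}
(m_W-\mu(\zeta))\,|c|_W\leq\sqrt{5\tau}\,\big(2|a|_W+|b|_W\big).
\end{equation}

In (\ref{eq43}) we can replace $\mu(\zeta)$ by $M(L)$. If $W$ is diagonal, then $|a|_W$, $|b|_W$ and $|c|_W$ depend only on $|\zeta|$. Using (\ref{eq43}) at a point where $\mu$ is least on each circle, we can then replace $\mu(\zeta)$ by $M_*(L)$. Let $M_0$ denote $M(L)$ or $M_*(L)$, according to the case. We may assume that $m_W>M_0$.
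\vskip1mm\noindent
\underline{Averaging.} Write $\zeta=\sqrt{(1-\tau)/\tau}\,e^{i\theta}$, and let $\int$ denote integration with respect to $d\tau\,d\theta/2\pi$ on $(0,1)\times(0,2\pi)$. Both $c_j$ and $w_j$ are products of $e^{-i(n-j)\theta}$ by a function of $\tau$. So the components of each of $c$, $\sqrt\tau\,a$ and $\sqrt\tau\,b$ are mutually orthogonal in $L^2$.

We use $\int\tau^p(1-\tau)^q=p!\,q!/(p+q+1)!$. First,
$$\int|c_j|^2=\binom nj^2\int\tau^j(1-\tau)^{n-j}=\frac1k\binom nj.$$
Next let $0\leq j\leq k$, $\alpha:=\binom n{j-1}$ and $\beta:=\binom nj$. Then $\alpha(n-j+1)=\beta j$. Omitting the terms with a zero coefficient, we have
$$\tau|w_j|^2=\alpha^2\tau^{j-1}(1-\tau)^{n-j+2}-2\alpha\beta\,\tau^j(1-\tau)^{n-j+1}+\beta^2\tau^{j+1}(1-\tau)^{n-j},$$
and hence
$$\int\tau|w_j|^2=\frac{\alpha(n-j+2)-2\beta j+\beta(j+1)}{k(k+1)}=\frac{\alpha+\beta}{k(k+1)}=\frac1{k(k+1)}\binom kj.$$
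For $0\leq j\leq n$ we have $(1-\frac jk)\binom kj=\frac{j+1}k\binom k{j+1}=\binom nj$. So $\int\tau|a_j|^2$ and $\int\tau|b_j|^2$ are both at most $\frac1{k+1}\int|c_j|^2$. By the orthogonality, only the diagonal entries of $W$ contribute to the integrals below, and therefore
$$\int\tau|a|_W^2\leq\frac1{k+1}\int|c|_W^2,\qquad\int\tau|b|_W^2\leq\frac1{k+1}\int|c|_W^2.$$
Taking $L^2$ norms in (\ref{eq43}), with $M_0$ in place of $\mu(\zeta)$, we obtain $m_W-M_0\leq3\sqrt{5/(k+1)}$.
\end{proof}

\begin{lemma}\label{lem46}
\begin{enumerate}
\item[(i)] If $m((L-\zeta E)^*)>0$ for all $\zeta\in\C$, then $M(L)=0$.
\item[(ii)] If $L\in\mathcal R$, then $L-\zeta E$ is onto for all $\zeta\in\C$, and $M(L)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (i)} The index of $(L-\zeta E)^*$ is constant on $\C$. For $|\zeta|>\|A\|$, the operator $L-\zeta E$ is onto and has an infinite dimensional kernel, so this constant is $-\infty$. Thus $\ker(L-\zeta E)$ is infinite dimensional for every $\zeta$, and $\mu=0$.

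{\bf (ii)} Each vector $A^jBu=(A^j-\zeta^jI)Bu+\zeta^jBu$ lies in $\Ima(A-\zeta I)+\Ima B$. Since some $K_k$ is onto, so is $L-\zeta E$. Its adjoint is then bounded below, and (i) applies.
\end{proof}

\section{Proof of the main theorems}
\noindent{\bf Proof of Theorem \ref{th21}.}
Put $\eps_0:=\sup_T\sup_\gamma\delta(T^\gamma)$. For a second system $\bL'$, let $T'$ be the test operator which corresponds to $T$. By (\ref{eq21}),
\begin{equation}\label{eq51}
\|(T')^\gamma-T^\gamma\|\leq\sup_t\|L'_t-L_t\|\qquad\text{for every }\gamma.
\end{equation}
Assume that $\bL'$ satisfies $({\rm R}_k)$. For each of its test operators ending at date $t$, the subspace $Y_t$ of Lemma \ref{lem41} contains $V_{t-k,t}=X$. So every $(T')^\gamma$ is onto. From (\ref{eq32}) and (\ref{eq51}) we get $\eps_0\leq d_k(\bL)$.

For the converse we may assume that $\eps_0$ is finite. Fix $\eps>\eps_0$. We say that a test operator $T$ is \emph{of the first kind} if $m(T^\gamma)\leq\eps$ for all $\gamma$, and \emph{of the second kind} otherwise. For $T$ of the first kind, (\ref{eq41}) and Proposition \ref{prop32} with diagonal matrices give a weakly null sequence of unit vectors $z^\nu$, depending on $T$, such that
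$$\lim_\nu\|(Tz^\nu)_j\|\leq\eps\lim_\nu\|z_j^\nu\|\qquad\text{for each date $j$ involved in $T$}.$$

We treat the dates $j=0,1,\dots$ in succession. Only finitely many operators of the first kind involve the date $j$. Apply Proposition \ref{prop33}, with $n=1$, to their sequences $(z_j^\nu,-(Tz^\nu)_j)_\nu$. This gives $\Delta_j$ with $\|\Delta_j\|\leq\eps$. Replace each of these sequences $(z^\nu)$ by a subsequence along which $\Delta_jz_j^\nu+(Tz^\nu)_j\to0$, and go on to the next date. Each sequence is thinned only finitely many times.

Put $L'_j:=L_j+\Delta_j$. If $T$ is of the first kind, then $T'z^\nu\to0$, so $m(T')=0$. If $T$ is of the second kind, choose $\gamma$ with $m(T^\gamma)>\eps$. Since $\eps>\eps_0$, the operator $T^\gamma$ is not deficient. By (\ref{eq31}) and (\ref{eq51}), neither is $(T')^\gamma$. Thus no test operator of $\bL'$ is deficient. Lemma \ref{lem42} gives $d_k(\bL')=0$, and so $d_k(\bL)\leq\eps$. \qed
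\vskip3mm
\noindent{\bf Proof of Theorem \ref{th22}.}
\vskip1mm\noindent
\underline{Upper bounds.} If $L=0$, both distances vanish, since $B$ can be replaced by a small multiple of a unitary operator from $U$ onto $X$. Multiplying $L$ by a positive number multiplies $d_k$, $d_k^c$, $M$ and $M_*$ by that number. So we can assume that $\|L\|=1$. Note that $3\sqrt5<7$.

The upper bound in (\ref{eq22}) follows from Lemma \ref{lem43}, Proposition \ref{prop44} and Lemma \ref{lem45}. For (\ref{eq23}) we use Theorem \ref{th21}. By (\ref{eq41}) and Lemma \ref{lem45}, $m(G^\gamma_{t-k,t})\leq M_*(L)+7/\sqrt k$. Testing $F^\gamma_{s,t}$ on the tuples $(v,0,\dots,0)$ gives $m(F^\gamma_{s,t})\leq\mu(0)\leq M_*(L)$.
\vskip1mm\noindent
\underline{Lower bound in (\ref{eq22}).} If $L'\in\mathcal R$, then $m(L'-\zeta E)=0$ for all $\zeta$, by Lemma \ref{lem46}. Hence $\mu(\zeta)\leq\|L'-L\|$ for all $\zeta$.
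\vskip1mm\noindent
\underline{Lower bound in (\ref{eq23}).} Let $\bL'$ satisfy $({\rm R}_k)$, with $\eps:=\sup_t\|L'_t-L\|<\infty$. For this system $V_{1,k+1}=X$. So, starting from $x_0=0$, every $u_0$ can be completed by controls $u_1,\dots,u_k$ which lead to $x_{k+1}=0$. Therefore the kernel of $G'_{0,k+1}$ is infinite dimensional.

Fix $\rho>0$. Choose a sequence $(z^\nu)$ in this kernel which is orthonormal for the norm $(\sum_j\rho^{-2j}\|z_j\|^2)^{1/2}$. For $|\zeta|=\rho$, put $v^\nu(\zeta):=\sum_{j=0}^k\zeta^{-j}z_j^\nu$. Since $Ez_0^\nu=0$ and $z^\nu_{k+1}=0$,
$$(L-\zeta E)v^\nu(\zeta)=\sum_{j=0}^k\zeta^{-j}(Lz_j^\nu-Ez^\nu_{j+1})=\sum_{j=0}^k\zeta^{-j}(L-L'_j)z_j^\nu.$$
Let $\kappa:=\min_{|\zeta|=\rho}\mu(\zeta)$ and
$$\psi_\nu(\zeta):=\|(L-\zeta E)v^\nu(\zeta)\|^2-\kappa^2\|v^\nu(\zeta)\|^2.$$
By Parseval's identity, the mean of $\psi_\nu$ on the circle is at most $\eps^2-\kappa^2$. The $\psi_\nu$ are uniformly bounded. For each $\zeta$ the sequence $v^\nu(\zeta)$ is weakly null, so $\liminf_\nu\psi_\nu(\zeta)\geq0$. Fatou's lemma gives $\kappa\leq\eps$. The case $\rho=0$ follows from the continuity of $\mu$. Thus $M_*(L)\leq\eps$.
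\vskip1mm\noindent
\underline{Proof of (a) and (b).} By (H1) we can identify $X$ with $X^1\times X^2$, where $X^1=\ell^2(\N,U)$ and $X^2$ is any separable infinite dimensional real Hilbert space. Let $L^1(x,u):=(u,x_0,x_1,\dots)$ be the delay line, and let $N$ be a normal operator on $X^2$ with $\|N\|\leq1$. Put
$$L((x,y),u):=(L^1(x,u),Ny).$$
Then $\|L\|=1$. If we identify $X^1\times U$ with $X^1$ by the unitary operator $L^1$, then $L-\zeta E$ becomes $(I-\zeta S)\oplus(N-\zeta I)$, where $S$ is the backward shift. We have $\|S\|=1$, and every point of the open unit disc is an eigenvalue of $S$ of infinite multiplicity. Hence $m(I-\zeta S)=\max\{0,1-|\zeta|\}$. Denoting by $\Sigma$ the essential spectrum of the complexification of $N$, we obtain
\begin{equation}\label{eq52}
\mu(\zeta)=\min\big\{\max\{0,1-|\zeta|\},\ \dist(\zeta,\Sigma)\big\}.
\end{equation}

For (a), let $N$ be the multiplication by the variable on the complex space $L^2$ of the unit disc, regarded as a real space. Then $\Sigma$ is the closed unit disc, so $\mu=0$. Take $\gamma_j^2:=(k-j)/(4k)$ for $0\leq j<k$. The operator $G_k^\gamma$ splits as $G^1\oplus G^2$. Since $L^1$ is an isometry and $\gamma_j\leq1/2$, we have $\|G^1z\|\geq\frac12\|z\|$. The second part is $(G^2y)_j=Ny_j-\gamma_jy_{j+1}$, with $y_0=y_k=0$. As $N$ is normal,
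\begin{multline*}
\|Ny_j-\gamma_jy_{j+1}\|^2-\|\gamma_jy_j-N^*y_{j+1}\|^2\\
=\|Ny_j\|^2-\|Ny_{j+1}\|^2+\gamma_j^2\big(\|y_{j+1}\|^2-\|y_j\|^2\big).
\end{multline*}
Summing over $0\leq j<k$ gives
$$\|G^2y\|^2\geq\sum_{j=1}^{k-1}(\gamma_{j-1}^2-\gamma_j^2)\|y_j\|^2=\frac{\|y\|^2}{4k}.$$
So $G_k^\gamma$ is bounded below by $1/(2\sqrt k)$. It is not onto, because $V_{0,k}\subset X^1\times\{0\}$. By Theorem \ref{th21}, $d_k(L)\geq\delta(G_k^\gamma)\geq1/(2\sqrt k)$. The inequality $d_k^c\geq d_k$ holds by definition.

For (b), let $N$ be the multiplication by the variable on the real space $L^2(0,1)$, so that $\Sigma=[0,1]$. By (\ref{eq52}), $\mu$ vanishes on $[0,+\infty)$, and $M_*(L)=0$. Moreover $\mu\leq1/2$ because $\dist(\zeta,\Sigma)\leq|\zeta|$, and $\mu(-1/2)=1/2$. \qed
\vskip3mm
\noindent{\bf Proof of Theorem \ref{th23}.}
The set $\mathcal R$ is open because the surjectivity of $K_k$ is an open property. The set $\mathcal A$ is open by (\ref{eq31}). They are disjoint by Lemma \ref{lem46}(ii).
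\vskip1mm\noindent
\underline{Density.} Let $L$ lie outside the closure of $\mathcal R$. By (\ref{eq24}), $M(L)>0$. By Lemma \ref{lem46}(i), there is $\zeta$ such that $m((L-\zeta E)^*)=0$. Apply Proposition \ref{prop34}(i) to this adjoint. It shows that $L-\zeta E$ is a limit of operators $T_\nu$ which are bounded below and not onto, hence deficient.

If $\zeta$ is real, we can take the $T_\nu$ real. Then $T_\nu+\zeta E$ belongs to $\mathcal A$ and tends to $L$. If $\zeta$ is not real, there are unique real operators $L^\nu$ and $E^\nu$ such that $T_\nu=L^\nu-\zeta E^\nu$, and they tend to $L$ and $E$. The real operators $S_\nu:=I+E^*(E^\nu-E)$ tend to $I$. They satisfy $ES_\nu=E^\nu$, since $EE^*=I$. For large $\nu$ they are invertible, and
$$L^\nu S_\nu^{-1}-\zeta E=T_\nu S_\nu^{-1}$$
is deficient. So $L^\nu S_\nu^{-1}$ belongs to $\mathcal A$ and tends to $L$.
\vskip1mm\noindent
\underline{Proof of (a).} We use the reduction of Blot and Chebbi \cite{BCh}. Let $L$ satisfy $({\rm R}_k)$ and let $h\geq k$. A finite process which starts at $\sigma$ and ends at $x_{h+1}=\hat x_{h+1}$ can be continued by the optimal one. So, under any of $({\bf P}_1)$--$({\bf P}_3)$, the truncated optimal process maximizes $J_h:=\sum_{t=0}^h\phi_t(x_t,u_t)$ under the constraints
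$$f_t(x_t,u_t)-x_{t+1}=0\quad(0\leq t\leq h),$$
where $x_0=\sigma$ and $x_{h+1}=\hat x_{h+1}$ are fixed. The constraint mapping is of class $C^1$ near this maximizer. Its differential there is $G_{h+1}$, which is onto.

By Lyusternik's multiplier rule for $C^1$ equality constraints with surjective differential \cite{IT}, there is $p=(p_1,\dots,p_{h+1})\in(X^*)^{h+1}$ such that $DJ_h+p\circ G_{h+1}=0$. It is unique because $G_{h+1}$ is onto. This equation consists of (\ref{eq25}) and (\ref{eq26}) for $t\leq h$, with $\lambda_0=1$. By uniqueness, the solutions for different $h$ extend one another, and they define a multiplier. For any multiplier we have $\lambda_0DJ_h+p\circ G_{h+1}=0$ for all $h\geq k$. So it is $\lambda_0$ times the one just constructed, and in particular $\lambda_0\neq0$.
\vskip1mm\noindent
\underline{Proof of (b).} The set of the $\zeta$ for which $L-\zeta E$ is deficient is open and nonempty, so it contains some $\zeta\neq0$. The range of $L-\zeta E$ is closed and proper. Hence there is a nonzero continuous complex linear functional $p$ with $p\circ A=\zeta p$ and $p\circ B=0$. After multiplying $p$ by $i$ if necessary, its real part does not vanish on $X$. Let $p_t$ be the restriction to $X$ of ${\rm Re}(\zeta^{1-t}p)$. Then $p_1\neq0$, and (\ref{eq25}) and (\ref{eq26}) hold with $\lambda_0=0$. \qed

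\end{document}
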